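\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,esint,times}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Om}{\Omega}
\newcommand{\de}{\delta}
\newcommand{\ep}{\varepsilon}
\newcommand{\la}{\lambda}
\newcommand{\Zad}{Z_{\mathrm{ad}}}
\DeclareMathOperator{\dive}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmin}{argmin}

\begin{document}
\title{A short proof of localization for nonlocal gradient-based\\ optimal control problems}
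\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract:}
We give a short proof of the theorem of Cueto and Siktar that optimal controls and states for the nonlocal $p$-Laplacian converge to their local counterparts as the fractional parameter $s$ tends to $1$ or the horizon $\de$ tends to $0$. One argument covers both limits. It includes proofs of the uniform Poincar\'e inequality and of compactness, which previously came from Fourier multiplier theory, and it uses no $\Gamma$-convergence theorem. The main observation is that the classical divergence of the nonlocal gradient is a diffusion operator with a non-negative kernel. We also show that the local optimal pair need not be unique, in which case one has to pass to subsequences.

\section{Introduction}

This note concerns the optimal control problems
\[
\begin{cases}
\min\{\mathcal F(u,g)\ |\ (u,g)\in H^{s,p,\de}_0(\Om_{-\de};\R^n)\times\Zad\}\\[2pt]
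u\in\argmin_{v\in H^{s,p,\de}_0(\Om_{-\de};\R^n)}\ \int_\Om W(x,D^s_\de v)\,dx-\langle g,v\rangle,
\end{cases}
\]
where $W$ is a weighted $p$-Dirichlet density and $D^s_\de$ is the truncated fractional gradient of Bellido, Cueto and Mora-Corral \cite{BCM}. This operator has order $s\in(0,1)$ and, as in peridynamics, a finite range of interaction $\de>0$. The main result of Cueto and Siktar \cite[Theorems 4.10 and 4.19, ``Convergence of minimizers'']{CS} is that the classical control problem is recovered both as $s\to1^-$ and as $\de\to0^+$. The optimal states and their nonlocal gradients converge strongly in $L^p$, the optimal controls converge weakly, and the optimal values converge. Earlier results of this kind, for energies given by double integrals, are in \cite{MSS,Mu}.

The difficulty is to control $u$ by $D^s_\de u$ uniformly in the parameters. Since $D^s_\de u$ is an average of difference quotients that may cancel, a bound on it is not obviously a bound on any difference of $u$. For each of the two limits, \cite{CS} imports a uniform Poincar\'e inequality, a compactness theorem and a $\Gamma$-convergence theorem from Cueto, Kreisbeck and Sch\"onberger \cite{CKS1,CKS2}. The uniform bounds in those papers rest on estimates for the Fourier symbol of $D^s_\de$ and its derivatives (see also \cite{BCM,BMS}) and on the Mihlin--H\"ormander theorem. The sequel \cite{Si} relies on the same results.

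We replace all of these by one estimate for translations, Proposition \ref{prop:trans}. To prove it we apply the \emph{classical} divergence to $D^s_\de u$. The result is a superposition, with non-negative weights, of the differences between the spherical means of $u$ and $u$ itself. H\"older's inequality then gives an $L^p$ bound, and a mollification removes the extra derivative. The rest of the proof is the usual monotonicity method. The only fact about fractional spaces that we quote is the Sobolev inequality of one fixed order, and it is needed only for costs that grow faster than $|u|^p$.

Several ingredients are due to others. The representation of $D^s_\de u$ as the gradient of an average of $u$ is from \cite{BCM}, and the decomposition of radial operators into spherical ones is developed by Arroyo-Rabasa \cite{AR}. Monotonicity of the kernel is used by Du and Tian \cite{DT} and in \cite{BCM,BMS} to show that the Fourier symbol does not degenerate; our Lemma \ref{lem:avg} is a real-variable counterpart of that fact. Its last step is the standard proof that Markov generators are dissipative in $L^p$. Maximum principles for a different operator, the nonlocal divergence of the nonlocal gradient, are studied in \cite{BGR}. The monotonicity method is that of Minty, Browder and Leray--Lions \cite{LL,Li}. The final comparison of costs and the upgrade to strong convergence of the controls follow \cite{CS,MSS}.

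Two points in the statement of \cite{CS} need care. First, it refers to \emph{the} solution of the local problem, but uniqueness can fail when $p\ne2$ (Example \ref{ex:nonunique}). We prove convergence of the whole family whenever the local solution is unique, and convergence along subsequences in every case. Second, \cite{CS} writes the constraint both as a minimization and as an equation, and for matrix coefficients with $p\neq 2$ the two differ. We cover the minimization constraint for every coefficient allowed there, and the equation whenever it is strictly monotone (Remark \ref{rem:energy}).

Section \ref{sec:prelim} fixes notation and proves the uniform estimates. Section \ref{sec:control} treats the stability of states and the existence of optimal pairs. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:asym}, and Section \ref{sec:concl} comments on extensions.

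\section{Preliminaries and notation}\label{sec:prelim}

\subsection{Basic definitions}

Let $\Om\subset\R^n$ be open and bounded, let $1<p<\infty$ and $p'=p/(p-1)$, and put
\[
\Om_\de:=\Om+B(0,\de),\qquad \Om_{-\de}:=\{x\ |\ \dist(x,\R^n\setminus\Om)>\de\}.
\]
Functions are extended by zero, $\|\cdot\|_p$ is the $L^p$ norm on $\R^n$, and $\Delta_hv:=v(\cdot+h)-v$. Matrices carry the Frobenius norm, and $\dive$ is the classical divergence, taken row by row. For $v\in C_c^\infty(\R^n;\R^n)$ the nonlocal gradient is
\begin{equation}\label{eq:D}
D^s_\de v:=\int_{\R^n}\frac{\Delta_hv}{|h|}\otimes\frac h{|h|}\,\rho^s_\de(h)\,dh,
\qquad \rho^s_\de(h):=\kappa\,\frac{w(|h|/\de)}{|h|^{n-1+s}}.
\end{equation}
The space $H^{s,p,\de}(\Om;\R^n)$ is the completion of $C_c^\infty(\R^n;\R^n)$ for $\|v\|_{L^p(\Om_\de)}+\|D^s_\de v\|_{L^p(\Om)}$. Its elements that vanish outside $\Om_{-\de}$ form the space $H^{s,p,\de}_0(\Om_{-\de};\R^n)$. Both are reflexive, being isomorphic to closed subspaces of $L^p\times L^p$.

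We describe the two limits of \cite{CS} by a single parameter $\ep\to0^+$.

\begin{assumption}[Kernels]\label{as:kernel}
The function $w:[0,\infty)\to[0,1]$ is smooth and non-increasing, equals $1$ on some interval $[0,b_0]$ with $b_0>0$, and has compact support in $[0,1)$. One of the following holds.
\begin{itemize}
\item[(I)] The horizon $\de$ is fixed, $s=1-\ep$, and
$\kappa=c_{n,s}:=2^s\pi^{-n/2}\,\Gamma(\frac{n+s+1}2)/\Gamma(\frac{1-s}2)$.
We set $\tilde\Om:=\Om_{-\de}$ and fix any $s_0\in(0,1)$ and $\ep_0\in(0,1-s_0)$.
\item[(II)] The order $s$ is fixed, $\de=\ep$, and $\kappa=\kappa_1\de^{s-1}$, where $\kappa_1$ is the constant for which $\int\rho^s_\de=n$.
We set $\tilde\Om:=\Om$, $s_0:=s$ and $\ep_0:=1$.
\end{itemize}
\end{assumption}

For $0<\ep\le\ep_0$ write $D_\ep:=D^s_\de$ and $X_\ep:=H^{s,p,\de}_0(\Om_{-\de};\R^n)$. The local objects are $D_0:=\nabla$ and $X_0:=W^{1,p}_0(\tilde\Om;\R^n)$. Constants $C$ never depend on $\ep$. We also fix an exponent $q$ with
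\begin{equation}\label{eq:q}
p\le q<\infty,\qquad \frac1q\ge\frac1p-\frac{s_0}n .
\end{equation}
If $s_0p<n$, the critical value $q=np/(n-s_0p)$ is allowed.

Let $M_tv(x)$ and $\Sigma_tv(x)$ be the means of $v$ over $B(x,t)$ and $\partial B(x,t)$. These operators are contractions of $L^p$, and they commute with each other, with translations and with derivatives. For smooth $v$, the divergence theorem gives
\[
\partial_iM_tv=\frac nt\fint_{|\theta|=1}v(\cdot+t\theta)\,\theta_i\,d\theta
=\frac nt\fint_{|\theta|=1}(\Delta_{t\theta}v)\,\theta_i\,d\theta .
\]
Hence, for smooth compactly supported vector fields $v$ and matrix fields $G$,
\begin{equation}\label{eq:means}
\|\nabla M_tv\|_p\le\frac nt\sup_{|h|=t}\|\Delta_hv\|_p,\qquad
\|\dive M_tG\|_p\le\frac nt\|G\|_p,\qquad
\dive\nabla M_tv=\frac nt\,\partial_t\Sigma_tv .
\end{equation}
Define
\[
f(t):=|B(0,1)|\,\kappa\,w(t/\de)\,t^{-s},\qquad
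Q_Rv:=\int_0^Rf(t)M_tv\,dt,\qquad m(R):=\int_0^Rf(t)\,dt,
\]
and abbreviate $Q:=Q_\infty$ and $m:=m(\infty)$. In polar coordinates, \eqref{eq:D} reads
\begin{equation}\label{eq:Q}
D_\ep v=\int_0^\infty f(t)\,\nabla M_tv\,dt=\nabla Qv .
\end{equation}
Moreover,
\begin{equation}\label{eq:mass}
\inf_{0<\ep\le\ep_0}m>0,\qquad \lim_{\ep\to0}m(R)=1\quad\text{for each }R\in(0,\infty].
\end{equation}
Indeed, in case (II) we have $m(R)=1$ for $R\ge\de$. In case (I), $m(R)$ lies between $\beta_s\min\{R,b_0\de\}^{1-s}$ and $\beta_s\de^{1-s}$, where $\beta_s:=|B(0,1)|c_{n,s}/(1-s)$ is positive, continuous, and tends to $1$ as $s\to1$.

Now let $u\in X_\ep$ with $\ep>0$. By approximation, $D_\ep u=\nabla Qu$ in $\Om$. Since $f$ vanishes on a neighborhood of $[\de,\infty)$, the function $Qu$ has compact support in $\Om$. Therefore
\begin{equation}\label{eq:QX}
Qu\in W^{1,p}_0(\Om;\R^n)\qquad\text{and}\qquad D_\ep u=\nabla Qu\ \text{ in }\R^n .
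\end{equation}
In particular $D_\ep$ commutes with mollification, so the estimates proved below for test functions in terms of $\|u\|_p$ and $\|D_\ep u\|_p$ extend to $X_\ep$.

\subsection{Functional analytic framework}

We first bound a function by one of its averages, up to an error involving $\dive D_\ep$.

\begin{lemma}[Comparison with averages]\label{lem:avg}
For $\ep>0$, $0<R<\infty$ and $v\in C_c^\infty(\R^n;\R^n)$,
\[
m(R)\,\|v\|_p\le\|Q_Rv\|_p+R^2\,\|\dive D_\ep v\|_p .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:means}, \eqref{eq:Q} and an integration by parts,
\[
\dive D_\ep v=\int_0^\infty\frac{nf(t)}t\,\partial_t\Sigma_tv\,dt=\int_0^\infty J(t)\,(\Sigma_tv-v)\,dt,
\qquad J(t):=-\Big(\frac{nf(t)}t\Big)'.
\]
There is no boundary term, and the last integral converges in $L^p$, because $\|\Sigma_tv-v\|_p=O(t^2)$ and $f$ is a multiple of $t^{-s}$ near $0$. As $f$ is non-increasing, $J(t)\ge nf(t)/t^2$.

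Next, $M_rv=nr^{-n}\int_0^rt^{n-1}\Sigma_tv\,dt$, so Fubini's theorem gives
\[
Q_Rv-m(R)v=\int_0^\infty k(t)\,(\Sigma_tv-v)\,dt,
\]
where $k(t):=0$ for $t\ge R$ and, for $t<R$,
\[
k(t):=nt^{n-1}\int_t^R\frac{f(r)}{r^n}\,dr\le\frac{nRf(t)}t\le R^2J(t).
\]
Subtracting the two identities yields
\[
m(R)v-Q_Rv+R^2\dive D_\ep v=\int_0^\infty\big(R^2J(t)-k(t)\big)(\Sigma_tv-v)\,dt .
\]
Multiply by $|v|^{p-2}v$ and integrate over $\R^n$. The right-hand side becomes non-positive, since $R^2J\ge k$ and $\int\Sigma_tv\cdot|v|^{p-2}v\,dx\le\|v\|_p^p$. H\"older's inequality on the left-hand side finishes the proof.
\end{proof}

Applying the lemma to a mollified difference gives the estimate on which everything else rests.

\begin{proposition}[Translation estimate]\label{prop:trans}
Let $0<\sigma<\tau\le s<1$. For $u\in C_c^\infty(\R^n;\R^n)$ and $h\in\R^n$,
\[
\|\Delta_hu\|_p\le\frac{C(n,\sigma,\tau)}m\,|h|^\sigma\max\{|h|,\de\}^{1-\sigma}\,\|D_\ep u\|_p .
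\]
\end{proposition}

\begin{proof}
Fix $L\ge\de$ and set
\[
\omega(r):=\sup_{|h|\le r}\|\Delta_hu\|_p,\qquad K:=\sup_{0<r\le L}r^{-\sigma}\omega(r).
\]
Then $K<\infty$ because $u$ is a test function. It suffices to prove $K\le CL^{1-\sigma}\|D_\ep u\|_p/m$, and then to take $L=\max\{|h|,\de\}$.

Let $0<|h|\le r\le L$. For a number $\la\ge1$ to be chosen, put $R:=\la r$ and $v:=\Delta_hM_{r/\la}u$. The definition of $M_t$ and the second bound in \eqref{eq:means} give
\begin{equation}\label{eq:t1}
\|\Delta_hu-v\|_p\le2\omega(r/\la)\le2\la^{-\sigma}r^\sigma K,\qquad
R^2\|\dive D_\ep v\|_p\le2n\la^3r\,\|D_\ep u\|_p .
\end{equation}
The function $t^\tau f(t)$ is non-increasing and $Rf(R)\le m(R)$, so $f(t)\le m(R)R^{\tau-1}t^{-\tau}$ for $t\ge R$. Also $\omega(t)\le Kt^\sigma$ wherever $f(t)\neq0$. By \eqref{eq:Q} and the first bound in \eqref{eq:means},
\begin{equation}\label{eq:t2}
\begin{aligned}
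\|Q_Rv\|_p\le r\|\nabla Q_Ru\|_p
&\le r\|D_\ep u\|_p+nr\int_R^\infty f(t)\,\omega(t)\,\frac{dt}t\\
&\le r\|D_\ep u\|_p+\frac{n\la^{\sigma-1}}{\tau-\sigma}\,m(R)\,r^\sigma K .
\end{aligned}
\end{equation}
Finally, $t^\sigma f(t)$ is non-increasing too, whence
\[
m(R)\ge m(r)=\frac rL\int_0^Lf\Big(\frac{rt}L\Big)\,dt\ge\Big(\frac rL\Big)^{1-\sigma}m .
\]
Combine Lemma \ref{lem:avg} with \eqref{eq:t1} and \eqref{eq:t2}, divide by $r^\sigma$, and take the supremum over $h$ and $r$. This gives
\[
K\le\Big(2\la^{-\sigma}+\frac{n\la^{\sigma-1}}{\tau-\sigma}\Big)K+(1+2n\la^3)\,\frac{L^{1-\sigma}}m\,\|D_\ep u\|_p .
\]
We conclude by choosing $\la=\la(n,\sigma,\tau)$ so large that the coefficient of $K$ on the right is at most $1/2$.
\end{proof}

To reach exponents $q>p$ we quote the fractional Sobolev inequality: under \eqref{eq:q}, every $v\in C_c^\infty(\R^n;\R^n)$ satisfies
\begin{equation}\label{eq:sob}
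\|v\|_q\le C\big(\|v\|_p+\|\nabla^{s_0}v\|_p\big),\qquad
\nabla^{s_0}v:=\int_{\R^n}\frac{\Delta_hv\otimes h}{|h|^{n+1+s_0}}\,dh .
\end{equation}
This is the classical embedding of Bessel potential spaces \cite[Chapter V]{St}, with the norm expressed through the Riesz gradient \cite[Theorem 1.7]{SS}. It does not involve $\ep$.

\begin{corollary}[Poincar\'e--Sobolev inequality and compactness]\label{cor:PS}
For all $\ep\in[0,\ep_0]$ and $u\in X_\ep$,
\begin{equation}\label{eq:PS}
\|u\|_p+\|u\|_q\le C\|D_\ep u\|_p .
\end{equation}
If $\ep_j\in[0,\ep_0]$, $u_j\in X_{\ep_j}$ and $\sup_j\|D_{\ep_j}u_j\|_p<\infty$, then a subsequence of $\{u_j\}$ converges in $L^p(\R^n;\R^n)$.
\end{corollary}

\begin{proof}
For $\ep=0$ both claims are classical, so we consider positive parameters. Use Proposition \ref{prop:trans} with $s_0<\sigma<\tau=1-\ep_0$ in case (I), and with $\sigma=s/2$, $\tau=s$ in case (II). By \eqref{eq:mass},
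\begin{equation}\label{eq:unif}
\|\Delta_hu\|_p\le C\max\{|h|^\sigma,|h|\}\,\|D_\ep u\|_p
\end{equation}
for test functions and for $u\in X_\ep$. If $u\in X_\ep$ and $|h|=1+\diam\Om$, then $u$ and $u(\cdot+h)$ have disjoint supports, so $\|u\|_p\le\|\Delta_hu\|_p\le C\|D_\ep u\|_p$. Compactness follows from \eqref{eq:unif} and the Kolmogorov--Riesz theorem.

By \eqref{eq:sob}, it remains to show $\|\nabla^{s_0}v\|_p\le C(\|v\|_p+\|D_\ep v\|_p)$ for test functions. In case (I) this is Minkowski's inequality, with \eqref{eq:unif} for $|h|\le1$ and $\|\Delta_hv\|_p\le2\|v\|_p$ for $|h|>1$. In case (II),
\[
\nabla^sv=\frac{\de^{1-s}}{\kappa_1}\,D_\ep v+\int_{|h|\ge b_0\de}\big(1-w(|h|/\de)\big)\frac{\Delta_hv\otimes h}{|h|^{n+1+s}}\,dh .
\]
For $|h|\ge b_0\de$, Proposition \ref{prop:trans} gives $\|\Delta_hv\|_p\le C|h|\,\|D_\ep v\|_p$, so the same splitting at $|h|=1$ applies.
\end{proof}

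\subsection{Energies}

The energy density enters only through its derivative $a=\partial_AW$, of which we need the following.

\begin{assumption}[Flux]\label{as:flux}
The map $a:\Om\times\R^{n\times n}\to\R^{n\times n}$ is Carath\'eodory. There is $\mu>0$ such that, for a.e.\ $x$ and all $A\ne B$,
\[
a(x,A):A\ge\mu|A|^p-C,\qquad |a(x,A)|\le C(1+|A|^{p-1}),\qquad \big(a(x,A)-a(x,B)\big):(A-B)>0 .
\]
\end{assumption}

\begin{remark}[The energy of Cueto and Siktar]\label{rem:energy}
The theorems of \cite{CS} concern $W(x,A)=\frac1p|A|^{p-2}\mathbb A(x)A:A$, where $\mathbb A$ is bounded, symmetric and uniformly elliptic and $W$ is assumed quasiconvex. Then $a=\partial_AW$ satisfies Assumption \ref{as:flux}. The growth bounds follow from homogeneity, so only the strict convexity of $W(x,\cdot)$ has to be checked.

Let $e_1,\dots,e_n$ be an orthonormal eigenbasis of $\mathbb A(x)$ and put $\Phi(t):=W(x,(\sum_it_ie_i)\otimes e_1)$. Then $W(x,A)=\Phi(|A^Te_1|,\dots,|A^Te_n|)$. Quasiconvexity implies rank-one convexity, so $\Phi$ is convex. Being even in each $t_i$, it is non-decreasing in each $t_i\ge0$, and hence $W(x,\cdot)$ is convex. If $W(x,\cdot)$ were affine on a segment, analyticity away from $0$ would make it affine on a half-line, contrary to its $p$-growth.

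The state equation is written in \cite{CS} with the flux $|A|^{p-2}\mathbb A(x)A$. This equals $\partial_AW$ when $p=2$ or $\mathbb A$ is scalar, but not in general. Our results apply to this flux as well whenever it is strictly monotone. We make no claim otherwise: the equation is then not the Euler--Lagrange equation of $W$, whereas the proofs in \cite{CS} take the states to be minimizers.
\end{remark}

\section{Optimal control}\label{sec:control}

\subsection{Assumptions on the cost functional}

The cost is
\[
\mathcal F(u,g):=\int_\Om F(x,u(x))\,dx+\int_\Om\Lambda(x)|g(x)|^{p'}\,dx .
\]

\begin{assumption}[Cost and controls]\label{as:cost}
The set $\Zad=\{g\in L^{p'}(\Om;\R^n)\ |\ \mathfrak a\le g\le\mathfrak b\}$ is non-empty, where $\mathfrak a,\mathfrak b\in L^\infty(\Om;\R^n)$ and the inequalities are componentwise. The weight $\Lambda\in L^\infty(\Om)$ is bounded below by a positive constant. The integrand $F$ is Carath\'eodory, and $|F(x,v)|\le C|v|^q+\ell(x)$ with $\ell\in L^1(\Om)$ and $q$ as in \eqref{eq:q}.
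\end{assumption}

This includes the costs of \cite{CS}, where $q$ is the critical fractional exponent and $F(x,\cdot)$ is also required to be convex. The set $\Zad$ is weakly compact in $L^{p'}$. The first term of $\mathcal F$ is continuous on $L^q$, by dominated convergence, and the second is weakly lower semi-continuous on $L^{p'}$. Assumptions \ref{as:kernel}, \ref{as:flux} and \ref{as:cost} are in force from now on.

\subsection{Optimal control with convex energy}

For $\ep\in[0,\ep_0]$ and $g\in L^{p'}(\Om;\R^n)$, the state $u\in X_\ep$ is defined by
\begin{equation}\label{eq:state}
\int_\Om a(x,D_\ep u):D_\ep\varphi\,dx=\langle g,\varphi\rangle\qquad\text{for all }\varphi\in X_\ep .
\end{equation}
When $a=\partial_AW$, convexity makes this equivalent to the minimization constraint of the introduction. The Browder--Minty theorem \cite[Chapter 2]{Li} states that a bounded, continuous, strictly monotone and coercive operator from a separable reflexive space to its dual is bijective. By \eqref{eq:PS} it applies here, so \eqref{eq:state} has a unique solution $u=:S_\ep g$.

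\begin{problem}[Nonlocal problem for $\ep>0$, local problem for $\ep=0$]\label{prob}
Minimize $\mathcal F(u,g)$ over the pairs $(u,g)\in X_\ep\times\Zad$ that satisfy \eqref{eq:state}. Equivalently, minimize $\mathcal J_\ep(g):=\mathcal F(S_\ep g,g)$ over $\Zad$.
\end{problem}

Existence and localization both follow from one stability lemma. We call a sequence $\{\ep_j\}\subset[0,\ep_0]$ \emph{consistent with} $\ep\in[0,\ep_0]$ if it has the following two properties.
\begin{itemize}
\item[\textbf{C1}] If $u_j\in X_{\ep_j}$, $u_j\to u$ in $L^p$ and $\sup_j\|D_{\ep_j}u_j\|_p<\infty$, then $u\in X_\ep$ and $D_{\ep_j}u_j\rightharpoonup D_\ep u$ in $L^p$.
\item[\textbf{C2}] Each $\varphi$ in some dense subset of $X_\ep$ lies in $X_{\ep_j}$ for large $j$, and $D_{\ep_j}\varphi\to D_\ep\varphi$ in $L^p$.
\end{itemize}
By reflexivity, the constant sequence $\ep_j=\ep$ is consistent with $\ep$.

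\begin{lemma}[Stability of states]\label{lem:stab}
Let $\{\ep_j\}$ be consistent with $\ep$, and let $g_j\rightharpoonup g$ in $L^{p'}(\Om;\R^n)$. Then $S_{\ep_j}g_j\to S_\ep g$ in $L^q$ and $D_{\ep_j}S_{\ep_j}g_j\to D_\ep S_\ep g$ in $L^p$.
\end{lemma}

\begin{proof}
Since the limit is prescribed, we may pass to subsequences freely. Put $u_j:=S_{\ep_j}g_j$ and $A_j:=D_{\ep_j}u_j$. Testing \eqref{eq:state} with $u_j$ and using \eqref{eq:PS} shows that $\{A_j\}$ is bounded in $L^p$. By Corollary \ref{cor:PS} and \textbf{C1}, we may assume that
\[
u_j\to u\in X_\ep\ \text{ in }L^p,\qquad A_j\rightharpoonup A:=D_\ep u\ \text{ in }L^p,\qquad a(\cdot,A_j)\rightharpoonup T\ \text{ in }L^{p'}.
\]
By \textbf{C2} and density, $\int_\Om T:D_\ep\varphi\,dx=\langle g,\varphi\rangle$ for all $\varphi\in X_\ep$. Consequently the non-negative functions $\psi_j:=(a(\cdot,A_j)-a(\cdot,A)):(A_j-A)$ satisfy
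\[
\int_\Om\psi_j=\langle g_j,u_j\rangle-\int_\Om a(\cdot,A_j):A-\int_\Om a(\cdot,A):(A_j-A)\longrightarrow\langle g,u\rangle-\int_\Om T:A=0 .
\]
We may thus assume that $\psi_j\to0$ a.e., with an integrable majorant. The growth bounds on $a$ and Young's inequality give
\[
|A_j|^p\le C(1+|A|^p+\psi_j).
\]
So for a.e.\ $x$ the sequence $\{A_j(x)\}$ is bounded, and by strict monotonicity its only cluster point is $A(x)$. Dominated convergence now gives $A_j\to A$ in $L^p$. Hence $T=a(\cdot,A)$ and $u=S_\ep g$.

Finally, for $\varphi$ as in \textbf{C2}, apply \eqref{eq:PS} to $u_j-\varphi$ and to $u-\varphi$. We get $\limsup_j\|u_j-u\|_q\le2C\|D_\ep(u-\varphi)\|_p$, which can be made arbitrarily small.
\end{proof}

\begin{theorem}[Existence]\label{thm:exist}
Problem \ref{prob} has a solution for each $\ep\in[0,\ep_0]$. It is unique if $p=2$, $a(x,\cdot)$ is linear and $F(x,\cdot)$ is convex.
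\end{theorem}

\begin{proof}
By Lemma \ref{lem:stab} with $\ep_j=\ep$, the functional $\mathcal J_\ep$ is sequentially weakly lower semi-continuous, so it attains its minimum on $\Zad$. Under the additional hypotheses $S_\ep$ is linear and $\mathcal J_\ep$ is strictly convex.
\end{proof}

\section{Asymptotic analysis}\label{sec:asym}

\subsection{Convergence of the spaces and gradients}

\begin{lemma}[Localization]\label{lem:loc}
In both cases (I) and (II), every sequence $\ep_j\to0^+$ is consistent with $0$.
\end{lemma}

\begin{proof}
The operator $Q$ has norm at most $m$ on $L^p$, and for $\phi\in L^p$ and $R>0$,
\[
\|Q\phi-m\phi\|_p\le m\sup_{|h|\le R}\|\Delta_h\phi\|_p+2\big(m-m(R)\big)\|\phi\|_p .
\]
By \eqref{eq:mass}, it follows that $Q\phi\to\phi$ in $L^p$ as $\ep\to0$. Each $\varphi\in C_c^\infty(\tilde\Om;\R^n)$ lies in $X_\ep$ for small $\ep$, and $D_\ep\varphi=Q\nabla\varphi\to\nabla\varphi$. This proves \textbf{C2}.

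Let $u_j\to u$ be as in \textbf{C1}. The functions $Qu_j$, with $Q$ taken at $\ep_j$, converge to $u$ in $L^p$. By \eqref{eq:QX} they are bounded in $W^{1,p}_0(\Om;\R^n)$. Hence $u\in W^{1,p}_0(\Om;\R^n)$ and $D_{\ep_j}u_j=\nabla Qu_j\rightharpoonup\nabla u$. This proves \textbf{C1} in case (II).

In case (I) we also know that $u$, and therefore $\nabla u$, vanishes a.e.\ outside $\Om_{-\de}$. We deduce $u\in X_0$ by the usual cut-off argument, which works because $\Om_{-\de}$ always has exterior balls. Put $d(x):=(\dist(x,\R^n\setminus\Om)-\de)_+$ and $E_r:=\{0<d<r\}$. Let $r<\de$ and $x\in E_{2r}$, and let $z$ be a point of $\R^n\setminus\Om$ nearest to $x$. Then $B(x,4r)\cap B(z,\de)$ contains a ball of radius $r$, on which $u=0$ a.e. Averaging over that ball and integrating in $x$, we obtain
\[
\int_{E_{2r}}|u|^p\,dx\le\frac C{r^n}\int_{|h|<4r}\int_{E_{2r}}|\Delta_hu|^p\,dx\,dh\le Cr^p\int_{E_{6r}}|\nabla u|^p\,dx=o(r^p)\qquad\text{as }r\to0 .
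\]
The cut-off $\chi_r:=\min\{1,(d/r-1)_+\}$ has compact support in $\Om_{-\de}$, tends to $1$ there, and satisfies $|\nabla\chi_r|\le r^{-1}\mathbf 1_{E_{2r}}$ a.e. Thus $\chi_ru\to u$ in $W^{1,p}$, and $u\in X_0$.
\end{proof}

\subsection{Convergence of states and controls}

\begin{theorem}[Convergence of minimizers as $s\to1^-$ or $\de\to0^+$]\label{thm:main}
In either case (I) or (II), let $(\bar u_\ep,\bar g_\ep)$ be a solution of Problem \ref{prob} for each $\ep\in(0,\ep_0]$. Then
\[
\lim_{\ep\to0^+}\mathcal F(\bar u_\ep,\bar g_\ep)=\min_{\Zad}\mathcal J_0 .
\]
Every sequence $\ep_j\to0^+$ has a subsequence along which, for some solution $(\bar u,\bar g)$ of the local problem,
\begin{itemize}
\item[a)] $\bar u_\ep\to\bar u$ strongly in $L^q(\R^n;\R^n)$ and in $L^p(\R^n;\R^n)$;
\item[b)] $\bar g_\ep\to\bar g$ strongly in $L^r(\Om;\R^n)$ for every $r\in[1,\infty)$;
\item[c)] $D^s_\de\bar u_\ep\to\nabla\bar u$ strongly in $L^p(\Om;\R^{n\times n})$.
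\end{itemize}
If the local problem has only one solution, then a), b) and c) hold for the whole family as $\ep\to0^+$.
\end{theorem}

\begin{proof}
Pass to a subsequence with $\bar g_{\ep_j}\rightharpoonup\bar g\in\Zad$ in $L^{p'}$, and set $\bar u:=S_0\bar g$. Lemmas \ref{lem:stab} and \ref{lem:loc} give a) and c), and hence
\begin{equation}\label{eq:Fconv}
\int_\Om F(x,\bar u_{\ep_j})\,dx\to\int_\Om F(x,\bar u)\,dx .
\end{equation}
For any fixed $g\in\Zad$, the same lemmas give $\mathcal J_{\ep_j}(g)\to\mathcal J_0(g)$. Therefore
\[
\mathcal J_0(\bar g)\le\liminf_j\mathcal J_{\ep_j}(\bar g_{\ep_j})\le\limsup_j\mathcal J_{\ep_j}(\bar g_{\ep_j})\le\lim_j\mathcal J_{\ep_j}(g)=\mathcal J_0(g).
\]
So $\bar g$ is optimal, and the choice $g=\bar g$ shows that the optimal values converge.

Subtracting \eqref{eq:Fconv}, we find $\int_\Om\Lambda|\bar g_{\ep_j}|^{p'}\to\int_\Om\Lambda|\bar g|^{p'}$. In the uniformly convex space $L^{p'}(\Om,\Lambda\,dx;\R^n)$, weak convergence and convergence of norms imply strong convergence. Since $\Zad$ is bounded in $L^\infty$, b) follows. The statements about the whole family hold because the original sequence was arbitrary.
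\end{proof}

The remainder of this section shows that two features of the statement cannot be improved. Uniqueness of optimal pairs is asserted in \cite[Theorems 3.7 and 4.2]{CS} for all $p$, on the ground that the admissible pairs form a convex set. For the $p$-Laplacian, however, $S_\ep(tg)=t^{1/(p-1)}S_\ep g$ for $t>0$, so that set is in general not convex when $p\ne2$. Non-uniqueness is known for other nonlinear state equations \cite{CH,Pi}. As in \cite{Pi}, we exploit a symmetry.

\begin{example}[Subsequences are necessary]\label{ex:nonunique}
Let $n=1$, $p=4/3$ and $\mathbb A=\Lambda=1$, and let $\Om$ be the interval for which $\tilde\Om=(-2,2)$. With $I:=(-1,1)$ and $N>0$, take
\[
\Zad=\{g\ |\ \mathbf 1_I\le g\le1\},\qquad F(x,v)=N(3x^2-1)\mathbf 1_I(x)\,v .
\]
The local state satisfies $u'(x)=(c-\int_0^xg)^3$, where $c=c(g)$ is determined by $\int_{-2}^2u'=0$. Since $g=1$ on $I$, an integration by parts gives
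\[
\int_\Om F(x,u)\,dx=N\int_{-1}^1(x-x^3)(c-x)^3\,dx=-N\Big(\frac45c^2+\frac4{35}\Big).
\]
The control $g_0=\mathbf 1_{(-2,1)}$ has $c(g_0)\ne0$, because $\int_{-2}^2\min\{x,1\}^3\,dx\ne0$. The second term of $\mathcal F$ always lies in $[0,|\Om|]$. So if $\frac45Nc(g_0)^2>|\Om|$, every optimal control has $c\ne0$. The reflection $x\mapsto-x$ preserves the problem and changes the sign of $c$. Hence each local solution differs from its reflection, which is also a solution.

The nonlocal problems have the same symmetry. Take a convergent sequence from Theorem \ref{thm:main} and reflect every second term. The result is a sequence of nonlocal solutions that does not converge.
\end{example}

\begin{remark}[The exponent $r=\infty$]
Part b) also contains the strong convergence of controls in \cite[Theorems 4.12 and 4.21]{CS}. The second of these lists $r=\infty$, apparently by a misprint, since the accompanying text has $r<\infty$. That endpoint can fail. Let $\Om=B(0,1)\setminus\{0\}\subset\R^2$, $p=2$, $a(x,A)=A$, $\Lambda=1$ and $F(x,v)=v_1$, with controls taking values in $[-1,1]^2$. A point has zero capacity, so the local optimal control is $\bar g=(-(1-|x|^2)/8,\,0)$. In case (II), $\bar g_\ep=0$ on $B(0,\de)$, because the control has no effect on the state there. Thus $\|\bar g_\ep-\bar g\|_\infty\ge1/8$.
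\end{remark}

\section{Conclusion and future work}\label{sec:concl}

Both localization limits follow from Proposition \ref{prop:trans}, whose constant depends on $s$ only through a lower bound and does not depend on $\de$. For this reason the proof also covers the convex problem when $s\to1^-$ and $\de\to0^+$ simultaneously, a limit proposed in \cite[Section 5]{CS}. Normalize the kernels by $\int\rho^s_\de=n$ and take $\tilde\Om=\Om$. Then \eqref{eq:mass} and Lemma \ref{lem:loc} hold as in case (II), Corollary \ref{cor:PS} holds as in case (I), and the rest is unchanged.

We have not treated the non-convex constraints of \cite{CS,Si}. Corollary \ref{cor:PS} and Lemma \ref{lem:loc} do not involve the energy and remain available there, but Lemma \ref{lem:stab} depends on monotonicity. A further question is whether the explicit dependence on $\de$ in Proposition \ref{prop:trans} leads to rates of convergence for optimal pairs.

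\end{document}
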